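# Asynchronous Incremental Block-Coordinate Descent Beyond the Square-Root Delay Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We minimize a strongly convex sum of $M$ smooth convex functions from delayed partial gradients, each involving one function and one of $B$ blocks of variables. For this problem, Aytekin, Feyzmahdavian and Johansson proved linear convergence to a neighborhood of the optimum with parameters that do not depend on the delay bound $\tau_{\max}$. Later methods reach the optimum itself, at a cost that includes $\tau_{\max}$ times the square root of the condition number. We give a method that also needs no delay bound, retains the accelerated variance-reduced complexity, and lowers this delay term polynomially when the Hessian has small trace. If the trace is comparable to the smoothness constants, delays up to order $BM^{2/3}$ cost only a constant factor, compared with $BM^{1/2}$ for earlier methods. For $B=1$, lower bounds for all randomized methods match our guarantee up to logarithms outside one explicit range of delays. They also show that the complexity is not simply the serial cost plus the delay times the number of parallel rounds.**

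## I. Introduction

Large learning problems are split both by data and by features. In a parameter server [2], workers hold parts of the data and a coordinator holds the decision vector. The coordinator continues while the workers compute, so their answers arrive late. How much lateness a method can absorb determines how many requests can usefully be outstanding at once.

Aytekin, Feyzmahdavian and Johansson [1] studied the case in which each answer is one block of the gradient of one component. Their method needs no knowledge of the delay bound. It leaves a residual error, however, and its iteration count is proportional to the delay and to a product of two condition numbers.

One line of later work updates with each stale answer as it arrives. Sharper sequence lemmas appear in [3], and exact convergence with delay-free parameters in [4], [5]. Acceleration under delay was obtained for coordinate methods [6], for finite sums [7], and recently for full gradients with any fixed delay [8]. A second line collects answers into batches [9], [10]. Running mini-batch Katyusha [11] in this way gives the best guarantee we know in terms of the total smoothness $L_{\rm sum}$ of the components, the smoothness $L$ of their sum, and the strong convexity constant $\mu$. Up to a logarithm of the accuracy, it needs on the order of

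$$MB+B\sqrt{ML_{\rm sum}/\mu}+(1+\tau_{\max})\sqrt{L/\mu}\tag{1}$$

iterations. The delay term agrees with the lower bound in [12], and for $B=1$ the other terms agree with [13].

Those lower bounds place no limit on the trace of the Hessian, whereas the block Lipschitz assumption of [1] bounds it in terms of the block sizes. A small trace is known to help for quadratics and for functions with Lipschitz Hessians [14]. For non-smooth functions, randomly perturbed queries are known to reduce the number of parallel rounds [15]–[18].

We show that perturbed queries reduce the last term of (1) without increasing the first two. The method needs neither a continuous Hessian nor a delay bound, and the delays may depend on the sampled indices.

Section II gives the algorithm and its convergence theorem. Section III compares it with earlier methods and with lower bounds, and Section IV concludes. All proofs are in the Appendix.

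### A. Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean and $a_+=\max\{a,0\}$. A vector in $\mathbb R^n$ is divided into $B$ blocks of sizes $n_1,\dots,n_B$. We write $I_n=(U_1,\dots,U_B)$ for the matching division of the identity, and $\nabla_bf=U_b^\top\nabla f$. Let

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

If $h$ is convex with $L$-Lipschitz gradient, then [19, Theorem 2.1.5]

$$\frac1{2L}\|\nabla h(x)-\nabla h(y)\|^2\le D_h(x,y)\le\frac L2\|x-y\|^2,\tag{2}$$

and $\nabla^2h$ exists almost everywhere. We also use Ville's inequality: a non-negative supermartingale $Z_k$ satisfies $\sup_kZ_k\le \mathbb E[Z_0]/\delta$ with probability at least $1-\delta$.

## II. A Perturbed Incremental Block-Coordinate Descent Algorithm

The problem is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\sum_{m=1}^Mf_m(x),$$

under the following assumptions.

**A1)** Every $f_m$ is convex and $\nabla f_m$ is $L_m$-Lipschitz.

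**A2)** $\|\nabla_bf(x+U_bh)-\nabla_bf(x)\|\le l_b\|h\|$ for all $x$, $b$ and $h$.

**A3)** $f$ is $\mu$-strongly convex.

These are the assumptions of [1], where convexity of the components is not listed but is used in the proof. The minimizer is $x^\star$ and the optimal value is $f^\star$.

Let $S$ be any constant with $\operatorname{tr}\nabla^2f\le S$ almost everywhere. By **A2)**, one may always take $S=\sum_bn_bl_b$, which is $\sum_bl_b$ for scalar blocks. This is our only use of **A2)**. Put $L_{\rm sum}=\sum_mL_m$, let $L\le\min\{L_{\rm sum},S\}$ be a Lipschitz constant of $\nabla f$, and set

$$\kappa=L/\mu,\qquad\Lambda=BL_{\rm sum},\qquad\bar p=1+\tau_{\max}.$$

In each iteration $t=0,1,\dots$, the coordinator may request one partial gradient $\nabla_bf_m(x)$, choosing $m$, $b$ and $x$. The answer is available at iteration $t+1+\tau(t)$, where $0\le\tau(t)\le\tau_{\max}$. Delays may depend on all random draws made so far, but not on future ones. Iterations spent waiting are counted.

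The algorithm works in rounds. It keeps three vectors $s,z,w$, a batch size $p$, and a scalar $\Delta$ that tracks the size of the error. We call $w$ the anchor. Define

$$T_1(p)=p\sqrt\kappa,\qquad T_2(p)=p^{3/4}\Big(\frac{\Lambda S}{\mu^2}\Big)^{1/4}+p\Big(\frac S\mu\Big)^{1/3},$$

$$T(p)=MB+p+\sqrt{(MB+p)\Lambda/\mu}+\min\{T_1(p),T_2(p)\}.\tag{3}$$

The parameters of a round are

$$\theta=\frac p{10T(p)},\quad\beta=\frac p{2(MB+p)},\quad(J,r)=\begin{cases}(1,0),&T_1(p)\le T_2(p),\\ \big(p,\,8\sqrt{\theta^3\Delta/\mu}\big),&\text{otherwise},\end{cases}\quad\alpha=\frac{4\theta^2}{J\mu}.\tag{4}$$

A *sample* is a triple $(m,b,\zeta)$. The pair $(m,b)$ has probability $L_m/\Lambda$, and $\zeta$ is an independent standard Gaussian vector in $\mathbb R^n$. Given a center $y$, a sample defines for $\|u\|\le r$ the estimate

$$g(u)=\nabla f(w)+\ell(u,\zeta)\frac\Lambda{L_m}U_b\big(\nabla_bf_m(y+r\zeta)-\nabla_bf_m(w)\big),\tag{5}$$

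where $\ell(u,\zeta)=\exp\big(\langle u,\zeta\rangle/r-\|u\|^2/(2r^2)\big)$, and $\ell=1$ if $r=0$.

---

**Algorithm 1** Perturbed Incremental Block-Coordinate Descent

**Inputs:** $L_1,\dots,L_M$; $L$; $S$; $\mu$; $x(0)$.

**Initialization:** Set $s=z=w=x(0)$ and $p=1$. Obtain $\nabla f(w)$ by $MB$ requests and set $\Delta=\|\nabla f(w)\|^2/(2\mu)$. Stop if $\Delta=0$.

**for** rounds $k=0,1,\dots$ **do**

1. Compute (4), set $y=2\theta z+\beta w+(1-2\theta-\beta)s$, and draw $p$ independent samples.
2. Request the $2p$ partial gradients in (5). If the anchor was replaced in the previous round, also request the $MB$ partial gradients that form $\nabla f(w)$. Wait for all answers, and let $\omega$ be the number of iterations spent waiting.
3. Split the samples, in the order drawn, into $J$ equal groups numbered from $0$. Set $u_0=0$ and $u_{i+1}=u_i-\alpha g_i$, where $g_i$ is the average of $g(u_i)$ over group $i$. Stop at the first index $N$ with $N=J$ or $\|u_N\|>r$.
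4. With $\gamma=N/J$ and $v_i=y+u_i$, set
$$s^+=\frac{(1-\gamma+\theta\gamma)s+\frac1J\sum_{i=1}^Nv_i}{1+\theta\gamma},\qquad z^+=\frac{z+\frac{u_N}{4\theta}+\frac\theta J\sum_{i=0}^{N-1}v_i}{1+\theta\gamma}.$$
5. With probability $(\beta+\theta)\gamma/(1+\theta\gamma)$, replace the anchor by $w^+=s$. Otherwise set $w^+=w$.
6. Set $\Delta^+=\Delta/(1+\theta)^2$ if $N=J$, and $\Delta^+=(1+\theta)\Delta$ otherwise. Set $p^+=\max\{p,1+\omega\}$.

**end for**

---

The reported iterate $x(t)$ is the anchor with the smallest gradient norm among those whose full gradient has arrived by iteration $t$. During initialization it is $x(0)$. Unlike the method of [1], the coordinator updates once per round. Its arithmetic cost is $O(n)$ per request.

The requests in (5) do not depend on $u$. Step 3 can therefore take many successive steps while paying for one delay.

Several ingredients are borrowed. The weight $\ell$ is that of the ReSQue estimator [17]. Accelerating steps confined to a ball comes from [20], and damping the momentum after a short step resembles [21]. The anchor and its random replacement follow [11], [22]. We replace the solution of a ball subproblem by a stopped stochastic gradient run, which lets one potential function handle variance reduction, the radius and the unknown delay together.

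**Theorem 1:** Suppose that **A1)**–**A3)** hold and $0\le\tau(t)\le\tau_{\max}$. Then Algorithm 1 satisfies, for every $t$,

$$\mathbb E[f(x(t))]-f^\star\le16\,\kappa^{3/2}\rho^t\big(f(x(0))-f^\star\big),\qquad\rho=\exp\Big(-\frac1{200\,T(\bar p)}\Big).\tag{6}$$

Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$f(x(t))-f^\star\le60\,\kappa^2\delta^{-2}\rho^{2t}\big(f(x(0))-f^\star\big)\quad\text{for all }t.\tag{7}$$

*Proof:* See Appendix A. ∎

There is no residual error, and $\tau_{\max}$ is not an input. Relative accuracy $\epsilon$ is reached after $O\big(T(\bar p)\log(2\kappa/\epsilon)\big)$ iterations.

In [1, Theorem 1], the time constant $1/\ln(1/\rho)$ is at least $\bar pL_{\rm sum}\sum_bl_b/\mu^2$ for every choice of parameters. Since $l_b\ge\mu$, our $T(\bar p)$ is at most a constant times the sum of this quantity and the cost $MB$ of one full gradient.

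## III. Efficiency Comparison with Earlier Methods and Lower Bounds

Since $D_{f_m}\le D_f$, we may assume $L_m\le L$. Then $\sqrt{\bar p\Lambda/\mu}\le\bar p\sqrt\kappa$ whenever $\bar p\ge MB$, so $T(\bar p)$ never exceeds a constant times (1). Its delay term is of smaller order than that of (1) when $S/\mu\ll\kappa^{3/2}$ and $\bar p\gg\Lambda S/L^2$.

To see the size of the gain, suppose that $L_{\rm sum}$ and $S$ are at most $\sigma\mu$. The two are often comparable. For example, components $f_m(x)=\phi_m(a_m^\top x)+\frac\mu{2M}\|x\|^2$ with convex $\phi_m$ admit $S=L_{\rm sum}+n\mu$. With $q=\bar p/B$, Theorem 1 gives

$$T(\bar p)=O\Big(B\big[M+\sqrt{M\sigma}+q^{3/4}\sqrt\sigma+q\,\sigma^{1/3}\big]\Big).\tag{8}$$

When $\kappa$ is of order $\sigma$, bound (1) is of order $B[M+\sqrt{M\sigma}+q\sqrt\sigma]$. For $\sigma\ge M$, the largest delay that leaves the order of the bound unchanged thus rises from $BM^{1/2}$ to $BM^{2/3}$.

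We next ask how much further one can go. Let $\mathcal P(M,\sigma)$ consist of the problems with $B=1$, in any dimension, that satisfy **A1)**–**A3)** with $L_m\le\sigma\mu/M$ and $S\le\sigma\mu$.

Call a method started at $x(0)=0$ *zero-respecting* if its requests and iterates vanish in each coordinate until it has received an answer that is non-zero there. This holds whenever these points are linear combinations of the answers received, as in [1] and in the method behind (1).

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Let $M\ge1$, $\sigma\ge3$, $x(0)=0$, and let every delay equal $\tau_{\max}$. Fix a randomized method and an iteration $t$, and suppose that one of the following holds:

(a) $\displaystyle t\le c\Big[M+\sqrt{\frac{(M+\bar p)\sigma}{\ln\sigma}}+\bar p\Big(\frac\sigma{\ln(\bar p\sigma)}\Big)^{1/3}\Big]$;

(b) the method is zero-respecting and $t\le c\,\bar p\sqrt{\sigma/\ln\sigma}$.

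Then some problem in $\mathcal P(M,\sigma)$ has

$$\mathbb E[f(x(t))]-f^\star\ge\tfrac1{100}\big(f(x(0))-f^\star\big)>0 .$$

*Proof:* See Appendix B. ∎

The table gives the resulting iteration counts on $\mathcal P(M,\sigma)$ for $\sigma\ge M$, without logarithms.

| Delay | Zero-respecting methods (tight) | Algorithm 1 | Lower bound for all methods |
|---|---|---|---|
| $\bar p\le M^{1/2}$ | $\sqrt{M\sigma}$ | $\sqrt{M\sigma}$ | $\sqrt{M\sigma}$ |
| $M^{1/2}\le\bar p\le M^{2/3}$ | $\bar p\sqrt\sigma$ | $\sqrt{M\sigma}$ | $\sqrt{M\sigma}$ |
| $M^{2/3}\le\bar p\le\sigma^{2/3}$ | $\bar p\sqrt\sigma$ | $\bar p^{3/4}\sqrt\sigma$ | $\sqrt{(M+\bar p)\sigma}+\bar p\sigma^{1/3}$ |
| $\sigma^{2/3}\le\bar p$ | $\bar p\sqrt\sigma$ | $\bar p\sigma^{1/3}$ | $\bar p\sigma^{1/3}$ |

No sharper analysis of a zero-respecting method can therefore recover the gain. Algorithm 1 is optimal up to logarithms unless $M^{2/3}<\bar p<\sigma^{2/3}$. In particular, it is optimal at every delay when $M\ge\sigma$. In the remaining range our bounds differ by at most $\bar p^{1/4}$, up to logarithms.

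Some intermediate term in (8) is necessary. Without delay the complexity is $M+\sqrt{M\sigma}$, and for large delays it is $\bar p\sigma^{1/3}$, so one might expect their sum to be attainable. For $M=1$ and $\bar p=\sigma^{1/6}$ that sum is of order $\sigma^{1/2}$, while Theorem 2 requires $\sigma^{7/12}$ up to logarithms.

*Remark 1:* Our improvement concerns the delay. When delays are small and the constants are very uneven, or when $B$ is much larger than $M$, the methods of [23], [24] can have a smaller complexity than the delay-free part of (1) and (3). We do not improve those bounds.

## IV. Conclusions

Under the assumptions of [1], delayed partial gradients suffice for exact, accelerated linear convergence without knowledge of the delay bound. Perturbing the requests lowers the cost of delay below $\tau_{\max}\sqrt\kappa$ when the Hessian has small trace, while preserving the variance-reduced complexity. The optimal exponent of the delay in the third row of the table remains open, as does the optimal dependence on $B$. We have not optimized the constants or tested the method numerically.

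## Appendix

The proof of Theorem 1 rests on two lemmas. The first turns a decrease on some rounds into a linear rate over all rounds.

**Lemma 1:** Let $\Psi_k,\Delta_k,\theta_k>0$ be adapted to a filtration $(\mathcal F_k)$, with $\Delta_0$ deterministic. Let $\chi_k\in\{0,1\}$ be $\mathcal F_{k+1}$-measurable. Suppose that $\Psi_0\le5\Delta_0$, that $\Psi_k\ge0.9\Delta_k$, and that

$$\Delta_{k+1}=(1+\theta_k)^{1-3\chi_k}\Delta_k,\qquad\mathbb E\big[(1+\theta_k)^{\chi_k}\Psi_{k+1}\mid\mathcal F_k\big]\le\Psi_k .$$

Put $\Pi_k=\prod_{j<k}(1+\theta_j)$. With probability at least $1-\delta$,

$$\Psi_k\le13\,\Delta_0\,\delta^{-3/2}\,\Pi_k^{-1/2}\quad\text{for all }k.$$

*Proof:* Let $A_k=\prod_{j<k}(1+\theta_j)^{\chi_j}$, so that $\Delta_k=\Delta_0\Pi_k/A_k^3$. The process $A_k\Psi_k$ is a non-negative supermartingale. With probability at least $1-\delta$, it never exceeds $5\Delta_0/\delta$. On that event $0.9\,\Pi_k/A_k^2\le5/\delta$, so $A_k\ge\sqrt{\delta\Pi_k/6}$. The claim follows from $5\sqrt6\le13$. ∎

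The second lemma concerns the shifted Gaussian smoothing

$$F_r(x)=\mathbb E f(x+r\zeta)-\tfrac12Sr^2-f^\star,$$

which is $\mu$-strongly convex and has $L$-Lipschitz gradient.

**Lemma 2:** For all $r,r'\ge0$,

$$f-f^\star-\tfrac12Sr^2\le F_r\le f-f^\star,\qquad F_{r'}\le F_r+\tfrac12S(r^2-r'^2)_+ .\tag{9}$$

If $\|u\|\le r$ and $v=y+u$, then $\mathbb Eg(u)=\nabla F_r(v)$ and

$$\mathbb E\|g(u)-\nabla F_r(v)\|^2\le\Lambda\big(11D_{F_r}(w,v)+17Sr^2\big).\tag{10}$$

*Proof:* Gaussian integration by parts applies to the Lipschitz map $\nabla f$. For $r>0$ it gives

$$\mathbb E\langle\nabla f(x+r\zeta),\zeta\rangle=r\,\mathbb E\operatorname{tr}\nabla^2f(x+r\zeta)\in[0,Sr].\tag{11}$$

The left side is the derivative of $\mathbb Ef(x+r\zeta)$ in $r$. Hence $-Sr\le\partial_rF_r\le0$, which proves (9).

Completing the square in the Gaussian density shows that, for functions $h$ of polynomial growth,

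$$\mathbb E[\ell\,h(y+r\zeta)]=\mathbb Eh(v+r\zeta),\qquad\mathbb E[\ell^2h(y+r\zeta)]=e^{\|u\|^2/r^2}\,\mathbb Eh(v+u+r\zeta).$$

For $r=0$ the exponential factor is read as $1$. The first identity gives the mean of $g(u)$. The second, with $h(x)=\sum_m\|\nabla f_m(x)-\nabla f_m(w)\|^2/L_m$, gives

$$\mathbb E\|g(u)-\nabla F_r(v)\|^2\le\mathbb E\|g(u)-\nabla f(w)\|^2\le e\Lambda\,\mathbb Eh(v+u+r\zeta).$$

Applying (2) to each component, and using $L\le S$, we obtain

$$h(x+u)\le4D_f(w,x)+4D_f(x+u,x)\le4D_f(w,x)+2Sr^2 .$$

Finally, $f(w)\le\mathbb Ef(w+r\zeta)$ and (11) imply $\mathbb ED_f(w,v+r\zeta)\le D_{F_r}(w,v)+Sr^2$. Since $4e\le11$ and $6e\le17$, (10) follows. ∎

### A. Proof of Theorem 1

*Step 1: the parameters.* Both $T(p)$ and $p/T(p)$ are non-decreasing in $p$, and $T_2/T_1$ is decreasing. The batch size never decreases, so neither does $r^2/\Delta$. Also $p\le\bar p$ in every round.

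From (3) and (4),

$$\theta\le\frac\beta5\le\frac1{10},\qquad\frac{4\theta^2\Lambda}{p\mu}\le0.08\beta,\qquad\alpha L\le1.\tag{12}$$

For the last inequality, use $T\ge T_1$ if $r=0$, and use the middle inequality with $L\le\Lambda$ if $r>0$.

When $r>0$ we have $T\ge T_2$, so $\theta^3\le10^{-3}\mu/S$ and $\theta^4\le10^{-4}p\mu^2/(\Lambda S)$. Thus, in either case,

$$Sr^2\le\frac\Delta{10},\qquad\frac{68\,\theta^2\Lambda Sr^2}{p\mu}\le\frac{\theta\Delta}2 .\tag{13}$$

*Step 2: one inner step.* Let $\mathcal F_k$ contain all draws and delays before round $k$, and condition on it. Write $F=F_r$ and $\lambda=1-2\theta-\beta\ge0$. Let $\mathbb E_i$ condition also on groups $0,\dots,i-1$. These groups determine the event $\{N>i\}$ and, on that event, the vector $u_i$, which satisfies $\|u_i\|\le r$.

On $\{N>i\}$, put $\bar g_i=\nabla F(v_i)=\mathbb E_ig_i$. Smoothness and $\alpha L\le1$ give

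$$\begin{aligned}\mathbb E_i\Big[F(v_{i+1})+\frac\alpha2\|g_i\|^2\Big]&\le F(v_i)+\alpha\,\mathbb E_i\|g_i-\bar g_i\|^2\\&\le F(v_i)+\beta D_F(w,v_i)+\frac{\theta\Delta}2 .\end{aligned}\tag{14}$$

The second line uses (10), the group size $p/J$, and (12)–(13).

Expand $F(x^\star)$, $F(w)$ and $F(s)$ around $v_i$, with weights $2\theta$, $\beta$ and $\lambda$. Using strong convexity and $F(x^\star)\le0$, we get

$$F(v_i)+\beta D_F(w,v_i)\le\beta F(w)+\lambda F(s)+\langle\bar g_i,u_i+2\theta(z-x^\star)\rangle-\theta\mu\|v_i-x^\star\|^2.\tag{15}$$

Define

$$\begin{aligned}Y_i={}&F(v_{i+1})-\beta F(w)-\lambda F(s)+\theta\mu\|v_i-x^\star\|^2\\&-\langle g_i,u_i+2\theta(z-x^\star)\rangle+\frac\alpha2\|g_i\|^2 .\end{aligned}$$

By (14) and (15), $\mathbb E_iY_i\le\theta\Delta/2$ on $\{N>i\}$. Since $N\le J$,

$$\mathbb E\Big[\frac1J\sum_{i<N}Y_i\Big]\le\frac{\theta\Delta}2.\tag{16}$$

*Step 3: one round.* Let $\Phi=F(s)+F(w)+\mu\|z-x^\star\|^2$. Let $\Phi^+$ be the same expression at $s^+,w^+,z^+$, with the same radius. Write $\mathbb E_w$ for the average over the anchor replacement. By convexity,

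$$(1+\theta\gamma)\big(F(s^+)+\mathbb E_wF(w^+)\big)\le F(s)+F(w)+\frac1J\sum_{i<N}\big(F(v_{i+1})-\beta F(w)-\lambda F(s)\big),$$

$$(1+\theta\gamma)\mu\|z^+-x^\star\|^2\le\mu\Big\|z-x^\star+\frac{u_N}{4\theta}\Big\|^2+\frac{\theta\mu}J\sum_{i<N}\|v_i-x^\star\|^2 .$$

The recursion for $u_i$ and the value of $\alpha$ give

$$-\frac{2\theta}J\sum_{i<N}g_i=\frac\mu{2\theta}u_N,\qquad\frac1J\sum_{i<N}\Big(\frac\alpha2\|g_i\|^2-\langle g_i,u_i\rangle\Big)=\frac\mu{8\theta^2}\|u_N\|^2 .$$

Adding the two inequalities and substituting these identities yields

$$(1+\theta\gamma)\,\mathbb E_w\Phi^+\le\Phi+\frac1J\sum_{i<N}Y_i-\frac\mu{16\theta^2}\|u_N\|^2.\tag{17}$$

*Step 4: changing the radius.* Let $\Psi=\Phi+\Delta$, and let $\Psi^+$ be its value in the next round, with the new radius. Since $r^2/\Delta$ does not decrease, (9) and (13) imply

$$\Psi^+\le\Phi^++\Delta',\qquad\text{where }\Delta'=\Delta^++\tfrac1{10}(\Delta-\Delta^+)_+ .\tag{18}$$

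This holds for every value of $p^+$, so it is unaffected by any dependence of the delays on the samples. We claim that

$$(1+\theta\gamma)\Delta'+\frac{\theta\Delta}2-\frac\mu{16\theta^2}\|u_N\|^2\le\Delta.\tag{19}$$

If $N=J$, the first term equals $\big(0.9/(1+\theta)+0.1(1+\theta)\big)\Delta$, which is at most $(1-0.7\theta)\Delta$. If $N<J$, the first term is at most $(1+2.1\theta)\Delta$. In that case $\|u_N\|>r>0$, so the subtracted term is at least $4\theta\Delta$. This proves (19).

Combining (16)–(19) gives

$$\mathbb E[(1+\theta\gamma)\Psi^+\mid\mathcal F_k]\le\Psi .$$

By (9) and (13), $\Psi\ge f(w)-f^\star+0.9\Delta$. Strong convexity gives

$$\frac\mu2\|x(0)-x^\star\|^2\le f(x(0))-f^\star\le\Delta_0,$$

so $\Psi_0\le5\Delta_0$. Let $\chi_k$ be the indicator that $N=J$ in round $k$. Since $1+\theta\gamma\ge(1+\theta)^{\chi_k}$, Lemma 1 applies.

*Step 5: counting iterations.* Write $T=T(\bar p)$ and $\Sigma_k=\sum_{j<k}p_j$. Let $c_j$ indicate that the anchor is replaced in round $j$, with $c_{-1}=0$. Given $\mathcal F_j$, a replacement has probability at most $\beta_j+\theta_j\le0.6p_j/(MB)$. Hence $\mathbb E[2^{c_j}\mid\mathcal F_j]\le2^{p_j/(MB)}$. By Ville's inequality, with probability at least $1-\delta$,

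$$MB\sum_{j<k}c_j\le\Sigma_k+MB\log_2(1/\delta)\quad\text{for all }k.\tag{20}$$

Assume (20) and the conclusion of Lemma 1. Let round $k$ start at iteration $t_k$. Then $t_0\le MB+\bar p$, and round $j$ lasts at most $2p_j+p_{j+1}+MBc_{j-1}$ iterations. For $t_{k+1}\le t<t_{k+2}$, it follows that

$$t\le3\Sigma_k+MB\sum_{j<k}c_j+2MB+8\bar p\le4\Sigma_k+T\big(8+\log_2(1/\delta)\big).$$

Since $\ln(1+\theta_j)\ge0.8\theta_j\ge0.08p_j/T$,

$$\Pi_k^{-1/2}\le e^{-\Sigma_k/(25T)}\le e^{0.08}\delta^{-1/2}\rho^{2t}.$$

The gradient at the anchor $w_k$ of round $k$ is known at iteration $t$. Therefore

$$f(x(t))-f^\star\le\frac{\|\nabla f(w_k)\|^2}{2\mu}\le\kappa\Psi_k\le15\,\kappa\,\delta^{-2}\rho^{2t}\Delta_0 .$$

The definition of $x(t)$ also ensures that $f(x(t))-f^\star\le\Delta_0$ at all times. This gives the same bound for $t<t_1$, because $t_1\le8T$. Replacing $\delta$ by $\delta/2$ and using $\Delta_0\le\kappa(f(x(0))-f^\star)$ proves (7).

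Finally, $X=(f(x(t))-f^\star)/\Delta_0$ lies in $[0,1]$, and we have shown that $\Pr(X>a)\le\sqrt{60\kappa/a}\,\rho^t$. Integrating over $a\in(0,1)$ gives $\mathbb EX\le16\sqrt\kappa\,\rho^t$, which proves (6). ∎

### B. Proof of Theorem 2

Write $p=\bar p$ and divide time into *phases* of $p$ iterations, numbered from $1$. The requests and iterates of a phase depend only on answers to requests from earlier phases. It suffices to treat the terms in (a) separately.

We use smoothed maxima, following [25], [26], and direct sums as in [13]. When only $f$ is specified, the components are $f_m=f/M$. Then $S\le\sigma\mu$ implies membership in $\mathcal P(M,\sigma)$.

*Step 1: a bound of order $M+p$.* On $\mathbb R$, take $f_m(x)=x^2/(2M)$, and add $\pm x$, with a random sign, to one uniformly random component. If $t<p$ or $t\le M/2$, then with probability at least $1/2$ no answer from that component has arrived. On this event $x(t)$ is independent of the sign, so $f(x(t))$ has mean at least $f(0)$. The expected error is thus at least half the initial error.

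After decreasing $c$, this step covers all cases below in which $h<500$, $K=0$ or $n=0$.

*Step 2: a smooth maximum with small trace.* For $d\ge\max\{2,\ln n\}$ and $\xi\in\mathbb R^n$, let

$$\psi(\xi)=\max_\pi\Big\{\langle\pi,\xi\rangle-\frac d{d+1}\sum_j\pi_j^{1+1/d}\Big\},$$

where $\pi$ ranges over probability vectors. This function is convex. Its gradient is the maximizer $\pi_j=(\xi_j-\nu)_+^d$, with $\nu$ determined by $\sum_j\pi_j=1$. Both $\nu$ and $\psi(\xi)$ lie in $[\max_j\xi_j-1,\max_j\xi_j]$.

By the implicit function theorem, $\nu$ is continuously differentiable and non-decreasing in each $\xi_j$. Hence

$$\operatorname{tr}\nabla^2\psi\le d\sum_j\pi_j^{1-1/d}\le d\,n^{1/d}\le ed.\tag{21}$$

*Step 3: the square-root term.* We treat the cases $(C,P)=(M,1)$ and $(C,P)=(1,p)$ together. Set

$$d=\ln\sigma,\qquad h=\Big\lfloor\sqrt{\frac\sigma{CPd}}\Big\rfloor\ge500,\qquad n=Ph,\qquad\mu=\frac{200}{nh}.$$

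Let $f$ be the sum of $C$ independent copies, on disjoint groups of $n$ variables, of

$$\varphi(x)=\psi(x-\eta)+\frac\mu2\|x\|^2 .$$

Here the offsets $\eta_j$ are independent exponential variables with mean $h$. In the first case, $f_m$ consists of the $m$th $\psi$-term and a $1/M$ share of the whole quadratic term. By (21), each copy has Hessian trace at most $3d$, while $\sigma\mu\ge200Cd$. The problem thus belongs to $\mathcal P(M,\sigma)$.

Fix the method's random seed. A *stage* is one request in the first case and one phase in the second. It consists of at most $P$ points for a single copy, determined by earlier stages. The iterate $x(t)$ depends on at most $k=\lfloor t/P\rfloor$ stages.

At a queried point $x$, reveal all pairs $(j,\eta_j)$ with $x_j-\eta_j>\nu$. These determine $\nu$ and the gradient. A given history occurs exactly when the revealed offsets take their recorded values and each hidden offset satisfies $\eta_j\ge\underline\eta_j$. Here $\underline\eta_j$ is the maximum of $0$ and of $x_j-\nu$ over the past queries to its copy. Given the history, the hidden residuals $E_j=\eta_j-\underline\eta_j$ are therefore independent exponential variables with mean $h$.

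Consider a stage with points $x^1,\dots,x^P$. For a hidden index $j$, let

$$a_j=\max_i\Big[x^i_j-\underline\eta_j-\max_{j'\ne j}(x^i_{j'}-\eta_{j'})\Big],$$

which is conditionally independent of $E_j$. Index $j$ is revealed only if $E_j<a_j+1$. If $E_j<a_j$, then $j$ is the unique largest entry of some $x^i-\eta$, and at most $P$ indices have this property. Also $\Pr(a_j\le E_j<a_j+1)\le1/h$. A stage thus reveals at most $P+n/h=2P$ offsets in expectation.

Suppose $t\le CPh/2000$, so that $k\le Ch/2000$. After $k$ stages, let $I$ be the set of hidden indices, over all copies, with $\underline\eta_j\le h/100$. Put $\phi=1-e^{-1/100}\ge1/101$. Counting the offsets that are at most $h/100$ gives

$$Cn\phi\le2Pk+\phi\,\mathbb E|I|,\qquad\text{so}\qquad\mathbb E\big[Cn-|I|\big]\le Cn/8 .$$

Call a copy *unresolved* if at least $n/2$ of its indices lie in $I$. The expected number of unresolved copies is at least $3C/4$.

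Let $x$ be the part of $x(t)$ in an unresolved copy. At least $n/4$ of its indices in $I$ satisfy $x_j\ge-2\|x\|/\sqrt n$. The smallest residual among them has conditional mean at most $4h/n\le4$. Hence

$$\mathbb E[\varphi(x)\mid\text{history}]\ge-\frac{2\|x\|}{\sqrt n}-\frac h{100}-5+\frac\mu2\|x\|^2\ge-\frac{3h}{100}.$$

On the other hand, the point $x^\circ_j=-(h/10-\eta_j)_+$ satisfies

$$\psi(x^\circ-\eta)\le-\frac h{10},\qquad\mathbb E\Big[\frac\mu2\|x^\circ\|^2\Big]\le\frac{\mu n}2\cdot\frac{(h/10)^3}{3h}=\frac h{30}.$$

Every copy has non-negative error. Keeping only the unresolved ones gives

$$\mathbb E[f(x(t))-f^\star]\ge\frac{3C}4\cdot\frac{7h}{100}-\frac{Ch}{30}\ge\frac{Ch}{60}.$$

Since $\varphi(0)\le0$ and $\psi(\xi)\ge\frac1n\sum_j\xi_j-1$, we also have

$$\mathbb E[f(0)-f^\star]\le C\Big(h+1+\frac h{400}\Big)\le1.01\,Ch .$$

After averaging over the seed, some choice of offsets satisfies the claimed inequality. Its initial error is positive because $\nabla f(0)\ne0$. As $CPh$ is of order $\sqrt{CP\sigma/\ln\sigma}$, the two cases give the second term of (a).

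*Step 4: the cube-root term.* We use Nemirovski's chain [25] with a term that dominates far from the origin, in the spirit of the wall function of [16]. For an integer $K\ge1$, set

$$R=12K^{3/2},\qquad\mu=\frac1{36K^2},\qquad n=\big\lceil32R^2\ln(12K^2p)\big\rceil .$$

Draw $a_1,\dots,a_K$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Define

$$\xi_0(x)=\frac{16K}R\Big(\sqrt{R^2+\|x\|^2}-2R\Big),\qquad\xi_i(x)=\langle a_i,x\rangle-3i,$$

$$f(x)=\max_\pi\Big\{\sum_{i=0}^K\pi_i\xi_i(x)-\frac K2\pi_0^2-\frac12\sum_{i=1}^K\pi_i^2\Big\}+\frac\mu2\|x\|^2,$$

again over probability vectors. The maximizer has the form $\pi_0=(\xi_0-\nu)_+/K$ and $\pi_i=(\xi_i-\nu)_+$. In particular, $\nu\ge\xi_0-K$ and $\nu\ge\xi_i-1$ for $i\ge1$.

As a function of $\xi$, the maximum is the conjugate of a strongly convex function. It is $1$-smooth in the norm $(\xi_0^2/K+\sum_{i\ge1}\xi_i^2)^{1/2}$. The convex function $\xi_0$ is $\sqrt{64K\mu}$-Lipschitz and has $4\mu$-Lipschitz gradient. Hence $f$ is $\mu$-strongly convex and

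$$D_f(x+u,x)\le\frac{69\mu}2\|u\|^2+\frac12\sum_i\langle a_i,u\rangle^2 .$$

We may take $S=69n\mu+K\le70n\mu$. This is at most $\sigma\mu$ for $K=\lfloor c'(\sigma/\ln(p\sigma))^{1/3}\rfloor$, with a small absolute constant $c'$.

Call $x$ *$k$-blind* if $|\langle a_j,x\rangle|\le\|x\|/(4R)$ for all $j\ge k$. At such a point, $\pi_j=0$ for $j>k$ and $f(x)\ge-9K/2$. There are two cases to check:

- If $\|x\|\le4R$, then $\xi_j\le\xi_k-1$ for $j>k$, and $f(x)\ge\xi_k-\frac12\ge-3K-\frac32$.
- If $\|x\|>4R$, then $\xi_0\ge8K\|x\|/R$. Thus $\xi_j\le\xi_0-K$ for $j>k$, and $f(x)\ge0$.

Consider a modified run in which the requests of phase $k$ are answered with $\pi_j$ constrained to zero for $j>k$. Its points in phase $k$ are independent of $a_k,\dots,a_K$. Fix $t<Kp$. Let $\mathcal E$ be the event that both of the following hold:

- Every request of the first $K$ phases, and the point $x(t)$, is $k$-blind for its phase $k$.
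- $|\langle a_i,a_j\rangle|\le1/(4R)$ for all $i\ne j$.

This event involves at most $3K^2p$ inner products. By Hoeffding's inequality, it fails with probability at most $6K^2p\,e^{-n/(32R^2)}\le1/2$. On $\mathcal E$, induction over the phases shows that the true and modified runs agree, so $f(x(t))\ge-9K/2$.

On $\mathcal E$, the Gram matrix of the $a_i$ has all eigenvalues at least $1/2$. Hence there is $x^\circ$ with $\langle a_i,x^\circ\rangle=-8K$ for all $i$ and $\|x^\circ\|^2\le128K^3\le R^2$. It satisfies $\xi_0(x^\circ)\le-8K$, so

$$f^\star\le-8K+\mu R^2/2=-6K .$$

Since $-7/2\le f(0)\le0$, we get $f(x(t))-f^\star\ge\frac14(f(0)-f^\star)>0$ on $\mathcal E$. Fixing vectors $a_i$ for which $\mathcal E$ has conditional probability at least $1/2$ completes the proof of (a).

*Step 5: zero-respecting methods.* Take $d=\ln\sigma$, $n=\lfloor\sqrt{\sigma/(24d)}\rfloor$, $\mu=1/(8n^2)$, and

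$$f(x)=\psi(x_1-1,\dots,x_n-n)+\frac\mu2\|x\|^2 .$$

By (21), the Hessian trace is at most $24n^2d\mu\le\sigma\mu$. If $x_j=0$ for all $j\ge k$, then $\nu\ge-k-1$, and the partial derivatives with $j>k$ vanish. By induction, all points of phase $k$ have $x_j=0$ for $j\ge k$.

For $t<np$, the last coordinate of $x(t)$ is therefore zero, and $f(x(t))\ge-n-1\ge-2n$. Evaluating $f$ at $(-4n,\dots,-4n)$ gives $f^\star\le-3n$, while $-2\le f(0)\le0$. Thus $f(x(t))-f^\star\ge\frac13(f(0)-f^\star)>0$, which proves (b). ∎
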